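# High-Precision Graph Propagation on Directed Graphs: A Hankel Rank Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph propagation (GP) applies a function $f(P)=\sum_{k<N}\zeta_kP^k$ of a random walk matrix to a vector. On undirected graphs, Chebyshev expansion accelerates this computation. On directed graphs, no polynomial expansion improves on the Taylor series in the worst case. We show that the cost of high-precision GP computation is governed instead by the numerical rank $r$ of the Hankel matrix $(\zeta_{p+q})$.

For every GP function and every weighted directed graph with $m$ edges, our algorithm RatPower runs in $\tilde O(mr)$ time, after $\tilde O(Nr)$ preprocessing that is independent of the graph. In particular, the heat kernel of an arbitrary Markov chain at time $t$ can be applied in $\tilde O(m\sqrt t)$ time instead of $\tilde O(mt)$.

The dependence on $r$ is tight, up to logarithms and polynomial changes in the precision. For every $f$, an algorithm that accesses the graph through products and shifted linear solves needs $\Omega(r)$ of them. Under the $k$-Cycle Hypothesis, unrestricted algorithms need $mr^{1-o(1)}$ time when $r\ge m^{\Omega(1)}$ and $N\le\sqrt m$. Under the same hypothesis, the Chebyshev recurrence is essentially optimal for general filters on undirected graphs.

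## 1 Introduction

Personalized PageRank, heat kernel PageRank and the $t$-step walk all average the distributions of a random walk over its length. Computing such an average is the GP problem. It underlies ranking, clustering and graph neural networks. It also includes the transient analysis of continuous-time Markov chains, which is a heat kernel computation on a directed graph.

Power iteration costs $O(mN)$, where $N$ is the truncation length. Yang, Li, Liao, Lin and Wang [1] ask how much a better expansion of $f$ can save. On undirected graphs, they use Chebyshev polynomials to reduce the number of iterations to roughly $\sqrt N$ for PageRank and the heat kernel. This relies on a real spectrum.

Much less is known for directed graphs. PageRank takes nearly linear time [2]. For the heat kernel on sparse graphs with $n\ge t$ nodes, we know of no high-precision bound below $mt$. Ahmadinejad et al. [3] leave open whether an entry of $P^t$ can be found to high precision in nearly linear time.

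Which functions can be accelerated on every graph, and by how much? We answer this with one invariant, the Hankel rank of $f$.

| GP problem on directed graphs | Hankel rank | Our running time |
|---|---|---|
| Arbitrary $f$ | $r\ge1$ | $\tilde O((m+N)r)$ |
| Heat kernel at time $t$ | $\tilde\Theta(\sqrt t)$ | $\tilde O(m\sqrt t)$ |
| Arbitrary $f$, holding probabilities at least $\gamma$ | $\tilde O(\sqrt{N/\gamma})$ | $\tilde O((m+N)\sqrt{N/\gamma})$ |
| $P^t$ | $t+1$ | $\tilde O((m+t)t)$, no acceleration |

Our contributions are the following.

**New expansion.** A greedy rational expansion of $f$ converges in $\tilde O(r)$ terms (Lemma 3.4).

**New algorithms.** Each term requires a linear solve with a complex shift. One chain of sparse matrices supports all these solves in nearly linear time each (Theorem 4.6). Together these give RatPower (Theorem 3.5).

**Matching lower bounds.** Every $f$ of Hankel rank $r$ can be used to compute the trace of a matrix of order about $r$. This gives an unconditional query bound (Theorem 5.2) and a conditional time bound (Theorem 5.3). It also answers the question of [3] negatively, unless triangles can be detected in nearly linear time.

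## 2 Preliminaries

### 2.1 Notations

The graph has $n$ nodes and $m$ weighted directed edges. Self-loops are allowed, and every node has an outgoing edge. The entry $P(v,u)$ is the probability of stepping from $u$ to $v$, so the columns of $P$ sum to one.

**Definition 2.1 (GP function).** A GP function is a real polynomial $f(z)=\sum_{k<N}\zeta_kz^k$ with $\sum_k|\zeta_k|\le1$. Given a probability vector $x$ and $\epsilon\in(0,1/2)$, the task is to find $\hat y$ with $\|\hat y-f(P)x\|_1\le\epsilon$.

Infinite series are truncated first. By padding, we assume $N=2^J$ with $J\ge1$.

**Definition 2.2 (Hankel rank).** The Hankel matrix $H_g$ of a power series $g$ is the $N\times N$ matrix whose entry $(p,q)$, for $0\le p,q<N$, is the coefficient of $z^{p+q}$. Its singular values are $\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros. The number of them exceeding $\tau$ is $r_g(\tau)$.

We write $\|g\|_2$ for the Euclidean norm of the coefficients of $g$. Upper bounds count exact arithmetic operations, as in [1, 2], and hold with high probability. The notation $\tilde O$ hides factors polylogarithmic in $n$, $N$ and $1/\epsilon$.

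**A norm in which the walk contracts.** Put $\rho=1-1/N$ and $Q=\rho P$. By [2], the PageRank vector of any directed graph with teleportation probability $\alpha$ can be computed within $\ell_1$-error $\eta$ in $m\operatorname{polylog}(n/(\alpha\eta))$ time.

The vector $2(I-Q)^{-1}\mathbf 1$ is $2nN$ times the PageRank vector for $\alpha=1/N$. Let $\pi$ approximate it within $\ell_1$-error $1/2$. Then $(I-Q)\pi\ge\mathbf 1$, and
$$\pi\ge\mathbf 1,\qquad Q\pi\le\pi,\qquad\|\pi\|_1\le3nN.$$
On $\mathbb C^n$ define $\langle u,v\rangle=\sum_i\overline{u_i}v_i/\pi_i$. Unsubscripted norms and operator adjoints refer to this inner product. We have
$$\|v\|\le\|v\|_1\le\sqrt{3nN}\,\|v\|.\tag{1}$$

Call a nonnegative matrix $W$ *admissible* if $W\pi\le\pi$ and its column sums are at most $\rho$. The matrix $Q$ is admissible, and so are products of admissible matrices. Cauchy–Schwarz gives $|(Wv)_i|^2\le\pi_i\sum_jW(i,j)|v_j|^2/\pi_j$. Hence
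$$\|W\|^2\le\rho,\qquad\|(I-zW)^{-1}\|\le2N\quad(|z|\le1).\tag{2}$$

### 2.2 Existing Solutions and Their Limitations

**Polynomial methods.** These include power iteration, uniformization and the ChebyPower algorithm of [1]. Let $s$ be the first node of a long directed path. For any polynomial $p$,
$$\|p(P)e_s-f(P)e_s\|_1=\sum_k|p_k-\zeta_k|.$$
Thus the truncated Taylor series is already the best polynomial of its degree on this graph.

**Rational methods.** On undirected graphs, rational approximation and Laplacian solvers give the heat kernel in nearly linear time [4]. That approximation is accurate on a real interval, whereas a directed walk can have eigenvalues anywhere in the unit disc.

**Sparsification.** The sparsifiers of [3] approximate long directed walks. Their cost is polynomial in $1/\epsilon$, so they do not directly give high precision.

## 3 A Rational Power Method

### 3.1 Rational Expansion of a GP Function

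For $|a|<1$, let $b_a(z)=(z-a)/(1-\bar az)$. We expand in products of these factors, following Takenaka and Malmquist. We select the points $a$ greedily, as in the adaptive Fourier decomposition of Qian and Wang [5].

**Lemma 3.1.** If $B$ is a contraction of a finite-dimensional Hilbert space, then so is $b_a(B)$.

*Proof.* For every $u$,
$$\|(I-\bar aB)u\|^2-\|(B-aI)u\|^2=(1-|a|^2)(\|u\|^2-\|Bu\|^2)\ge0.\qquad\square$$

**Lemma 3.2 (one expansion step).** Let $g$ be a complex polynomial of degree less than $N$, and let $|a|<1$. Put $c=(1-|a|^2)g(a)$. In $O(N)$ time one can find a polynomial $g^+$ of degree less than $N$ such that
$$g(z)=\frac{c}{1-\bar az}+b_a(z)g^+(z).$$
Moreover, $\|g^+\|_2^2=\|g\|_2^2-(1-|a|^2)|g(a)|^2$, and $\sigma_i(H_{g^+})\le\sigma_i(H_g)$ for all $i$.

*Proof.* Define $g^+$ by
$$(z-a)g^+(z)=(1-\bar az)g(z)-c.\tag{3}$$
The right side vanishes at $a$, so this is an exact polynomial division.

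The coefficient inner product of $1/(1-\bar az)$ with a series $h$ is $h(a)$. The two summands in the lemma are therefore orthogonal. Since $|b_a|=1$ on the unit circle, Parseval's identity gives the formula for $\|g^+\|_2$.

Let $S$ be the backward shift on $\mathbb C^N$. Comparing positive powers of $z$ in (3) gives $(I-aS)g^+=(S-\bar aI)g$ for the coefficient vectors. The columns of $H_g$ are $S^qg$, so $H_{g^+}=b_{\bar a}(S)H_g$. Lemma 3.1 finishes the proof. $\square$

Start from $g_0(z)=f(z/\rho)$, so that $f(P)=g_0(Q)$. Taking $K$ steps with points $a_1,\dots,a_K$ gives
$$g_0=\sum_{i=1}^Kc_i\frac{b_{a_1}\cdots b_{a_{i-1}}}{1-\bar a_iz}+b_{a_1}\cdots b_{a_K}\,g_K.\tag{4}$$

### 3.2 Why Rational Expansion

We show that some step always removes about a $1/r$ fraction of the remaining squared norm. Let $\lambda_j=\sqrt{1-2^{-j}}$, and define the grid
$$\Gamma=\{\lambda_j\omega:\ 0\le j\le J,\ \omega^{2N}=1\}.$$

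**Lemma 3.3.** Let $g=\sum_{k<N}\xi_kz^k$ and $\mu=\max_{a\in\Gamma}(1-|a|^2)|g(a)|^2$. For every integer $r\ge0$,
$$\|g\|_2^2\le6(J+1)\big(r\mu+\sigma_{r+1}(H_g)^2\big).$$

*Proof.* Fix $j$ and put $D=\operatorname{diag}(1,\lambda_j,\dots,\lambda_j^{N-1})$. The matrix $DH_gD$ is the Hankel matrix of $g(\lambda_jz)$. Its entry $(p,q)$ equals
$$\frac1{2N}\sum_{\omega^{2N}=1}g(\lambda_j\omega)\,\omega^{-p}\omega^{-q}.$$
The Fourier matrix is unitary, so $\sigma_1(DH_gD)^2\le\max_\omega|g(\lambda_j\omega)|^2\le2^j\mu$.

Let $H'$ be the rank-$r$ truncated singular value decomposition of $H_g$. Since $\|D\|_F^2\le2^j$,
$$\sum_{i>r}\sigma_i(DH_gD)^2\le\|D(H_g-H')D\|_F^2\le2^j\sigma_{r+1}(H_g)^2.$$
Adding the first $r$ squared singular values gives
$$\sum_k(k+1)\lambda_j^{2k}|\xi_k|^2=\|DH_gD\|_F^2\le2^j\big(r\mu+\sigma_{r+1}(H_g)^2\big).$$
If $2^{j-1}<k+1\le2^j$, then $(k+1)\lambda_j^{2k}\ge2^j/(2e)>2^j/6$. Keep only these $k$, divide by $2^j$, and sum over $j$. $\square$

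**Lemma 3.4 (convergence rate).** Let $r=r_f(\epsilon/(60N))$. Choose each $a_i\in\Gamma$ to maximize $(1-|a|^2)|g_{i-1}(a)|^2$. Then $\|g_K\|_2\le\epsilon/(2\sqrt N)$ for some $K=O(r\log N\log(N/\epsilon))$.

*Proof.* We have $\rho^{-k}\le e$ for $k<N$. Thus $\|g_0\|_2\le3$. Also $H_{g_0}=DH_fD$ with $D=\operatorname{diag}(\rho^{-k})$. By Lemma 3.2, $\sigma_{r+1}(H_{g_i})\le8\epsilon/(60N)$ for all $i$. Since $J+1\le N$,
$$6(J+1)\sigma_{r+1}(H_{g_i})^2\le\epsilon^2/(8N).$$
While $\|g_i\|_2^2>\epsilon^2/(4N)$, Lemma 3.3 therefore gives $12(J+1)r\mu\ge\|g_i\|_2^2$. This is impossible if $r=0$. Otherwise, the next step multiplies the squared norm by at most $1-1/(12(J+1)r)$. $\square$

### 3.3 The Proposed RatPower Algorithm

The terms of (4), applied to $x$, obey the recurrence
$$v_1=x,\qquad u_i=(I-\bar a_iQ)^{-1}v_i,\qquad v_{i+1}=(Q-a_iI)u_i.\tag{5}$$
Section 4 provides a routine ShiftSolve$(z,v,\beta)$ for $|z|\le1$. It returns $(I-zQ)^{-1}v$ within error $\beta\|v\|$ in $\tilde O(m\log(1/\beta))$ time.

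> **Algorithm 1: RatPower**
>
> 1. Set $g_0(z)=f(z/\rho)$.
> 2. Take the greedy steps of Lemma 3.4, recording $(a_i,c_i)$, until $\|g_K\|_2\le\epsilon/(2\sqrt N)$. If $K=0$, return $0$.
> 3. Set $\hat v_1=x$ and $\beta=\epsilon/(200nN^2K^2)$.
> 4. For $i=1,\dots,K$, set $\hat u_i=\text{ShiftSolve}(\bar a_i,\hat v_i,\beta)$ and $\hat v_{i+1}=(Q-a_iI)\hat u_i$.
> 5. Return $\hat y=\operatorname{Re}\sum_ic_i\hat u_i$.

**Theorem 3.5.** For every GP function and every weighted directed graph, RatPower returns $\hat y$ with $\|\hat y-f(P)x\|_1\le\epsilon$. Let $r=\max\{1,r_f(\epsilon/(60N))\}$. Lines 1–2 are independent of the graph and take $\tilde O(Nr)$ time. The remaining lines take $\tilde O(mr)$ time.

*Proof.* A greedy step uses $J+1$ Fourier transforms of length $2N$. The running times now follow from Lemma 3.4 and Theorem 4.6.

The last term of (4) has coefficient norm $\|g_K\|_2$, and $\|Q^kx\|_1=\rho^k$. By Cauchy–Schwarz, dropping that term causes $\ell_1$-error at most
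$$\|g_K\|_2(1-\rho^2)^{-1/2}\le\sqrt N\,\|g_K\|_2\le\epsilon/2.$$

It remains to bound the effect of inexact solves. Lemma 3.1 gives $\|v_i\|\le\|x\|\le1$ and
$$\|\hat v_{i+1}-v_{i+1}\|\le\|\hat v_i-v_i\|+2\beta\|\hat v_i\|.$$
By induction, $\|\hat v_i-v_i\|\le4(i-1)\beta\le1$ and $\|\hat v_i\|\le2$. By (2), $\|\hat u_i-u_i\|\le2\beta+8NK\beta\le10NK\beta$. Lemma 3.2 gives $|c_i|\le\|g_0\|_2\le3$. By (1), the additional $\ell_1$-error is at most $30NK^2\beta\sqrt{3nN}\le\epsilon/2$. $\square$

## 4 A Squaring Method for Shifted Systems

The solver of [2] treats real systems, while the shifts in (5) are complex. We use the squaring recursion of Peng and Spielman [6] with the singular value approximation of [3]. The analysis in [3] requires a normal matrix. We remove that requirement.

### 4.1 Sparse Squaring

For a contraction $B$, define the seminorm $d_B(v)=(\|v\|^2-\|Bv\|^2)^{1/2}$. It satisfies
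$$d_{B^k}(v)^2=\sum_{i<k}d_B(B^iv)^2,\qquad d_{B^*}(Bv)\le d_B(v).\tag{6}$$
The first relation telescopes. The second is $X-X^2\preceq I-X$ for $X=B^*B$. If $\|B\|^2\le\rho$, then also
$$\|v\|/\sqrt N\le d_B(v)\le\|v\|.\tag{7}$$

**Definition 4.1 ([3], up to a constant).** Write $\tilde B\approx_\delta B$ if, for all $u,v$,
$$|\langle u,(\tilde B-B)v\rangle|\le\delta\,d_{B^*}(u)\,d_B(v).$$

This relation passes to adjoints and implies $\|(\tilde B-B)v\|\le\delta d_B(v)$. The next two lemmas adapt results of [3]. We prove them because our matrices are substochastic and have arbitrary real weights.

**Lemma 4.2.** Let $\tilde B\approx_\delta B$, where both are contractions. Then $\tilde B^2\approx_{\delta+\delta^2}B^2$. If also $C\approx_\eta\tilde B$, then $C\approx_{\delta+(1+2\delta)\eta}B$.

*Proof.* With $E=\tilde B-B$, we have $\tilde B^2-B^2=EB+BE+E^2$. The first two terms contribute at most
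$$\delta\big(d_{B^*}(u)d_B(Bv)+d_{B^*}(B^*u)d_B(v)\big)\le\delta\,d_{B^{*2}}(u)\,d_{B^2}(v).$$
The third contributes at most $\|E^*u\|\|Ev\|\le\delta^2d_{B^*}(u)d_B(v)$. This proves the first claim.

For the second, (6) gives
$$d_{\tilde B}(v)^2\le d_B(v)^2+2|\langle Bv,Ev\rangle|\le(1+2\delta)d_B(v)^2.$$
The same holds for adjoints. Apply the triangle inequality. $\square$

From now on, let $L=2J+4$ and $\delta=1/(100L)$. Then $\|Q^{2^L}\|\le e^{-8N}\le\delta$.

**Lemma 4.3.** In $\tilde O(m)$ time one can construct admissible matrices $W_0=Q,W_1,\dots,W_L$ with $W_j\approx_\delta Q^{2^j}$. For $j\ge1$, each has $\tilde O(n)$ nonzero entries.

*Proof.* Put $\eta=1/(500L^2)$. We describe a sampling principle and apply it twice per level.

*Sampling principle.* For admissible $B$, view $F=B\operatorname{diag}(\pi)$ as a weighted bipartite graph. Write $u_i=\pi_ig_i$ and $v_j=\pi_jh_j$, so that $\langle u,Bv\rangle=\bar g^{\,T}Fh$. The row and column sums of $F$ are at most $\pi$. Hence
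$$\sum_{i,j}F(i,j)|g_i-h_j|^2\le\|u\|^2+\|v\|^2-2\operatorname{Re}\langle u,Bv\rangle.\tag{8}$$

Suppose nonnegative pieces $F_\alpha$ sum to at most $F$, and each has normalized Laplacian gap at least $\kappa$. Let $R_\alpha$ and $C_\alpha$ be the diagonal matrices of their row and column sums, with isolated nodes omitted. Put $V_\alpha(h)=\min_c\sum_jC_\alpha(j,j)|h_j-c|^2$, and define $V'_\alpha(g)$ likewise using $R_\alpha$. Taking $u=Bv$ in (8), and separately $v=B^*u$, gives
$$\kappa\sum_\alpha V_\alpha(h)\le d_B(v)^2,\qquad\kappa\sum_\alpha V'_\alpha(g)\le d_{B^*}(u)^2.$$

A *copy* of $F_\alpha$ is a random nonnegative matrix with mean $F_\alpha$ and the same row and column sums. After multiplication by $R_\alpha^{-1/2}$ on the left and $C_\alpha^{-1/2}$ on the right, every copy has spectral norm at most one. By the matrix Hoeffding inequality [7], an average of $\tilde O((\eta\kappa)^{-2})$ independent copies has normalized error at most $\eta\kappa/2$.

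This error matrix has zero row and column sums. It therefore changes $\bar g^{\,T}Fh$ by at most $(\eta\kappa/2)\sqrt{V'_\alpha(g)V_\alpha(h)}$. By Cauchy–Schwarz, replacing every piece by its average gives an admissible $(\eta/2)$-approximation of $B$.

*Squaring.* For admissible $W$, the matrix $W^2\operatorname{diag}(\pi)$ is a sum of rank-one pieces, one per middle node. Each has gap at least one.

To draw a copy without forming the piece, take a circle whose length is the total weight of the piece. Partition it into arcs according to the row sums, and again according to the column sums. Rotate the second partition uniformly at random, and use the overlap lengths as entries. The time and the number of entries are linear in the number of arcs. We obtain $W'\approx_\eta W^2$ in $\tilde O(\operatorname{nnz}(W))$ time.

*Thinning.* Delete the entries of $W'\operatorname{diag}(\pi)$ below $\eta/(2n^2N)$. Since $\|g\|_\infty\le\|u\|$ and $\|h\|_\infty\le\|v\|$, (7) shows that this adds at most $\eta/2$ to the error. Group the other entries into $O(\log(nN/\eta))$ classes, with weights within a factor of two in each class.

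Expander decomposition [8] partitions the nodes of an unweighted graph, in nearly linear time, into parts of conductance at least $1/\operatorname{polylog}n$, cutting at most half the edges. Apply it to each class and repeat on the cut edges. Every node then lies in polylogarithmically many pieces. By Cheeger's inequality, each piece has gap at least $1/\operatorname{polylog}n$.

To draw a copy, repeatedly find a cycle in the support. Alternately add and subtract a common amount around it until an edge vanishes, choosing between the two directions so that the expected change is zero. Dynamic trees [9] implement this in $O(\log n)$ time per edge. The result is a forest. We obtain $W''\approx_\eta W'$ with $\tilde O(n)$ entries.

*Accumulated error.* Set $W_{j+1}=W_j''$. By Lemma 4.2, the errors satisfy $\delta_{j+1}\le\delta_j+\delta_j^2+4\eta$ while they stay below $1/4$. Induction gives $\delta_j\le5j\eta\le\delta$. $\square$

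### 4.2 The ShiftSolve Algorithm

Fix $|z|\le1$ and put
$$A=zQ,\qquad B_j=A^{2^j},\qquad A_j=z^{2^j}W_j.$$
Multiplying by a scalar of modulus at most one does not increase the error or decrease the seminorms. Hence $A_j\approx_\delta B_j$, and the same matrices $W_j$ serve every $z$. Define
$$Z_L=I,\qquad Z_j=\tfrac12\big[I+(I+A_j)Z_{j+1}(I+A_j)\big].$$
Applying $Z_0$ takes two sparse products per level, so it costs $\tilde O(m)$.

> **Algorithm 2: ShiftSolve$(z,v,\beta)$**
>
> 1. Set $u=0$.
> 2. Repeat $\lceil\log_2(2N^{3/2}/\beta)\rceil$ times: $u\leftarrow u+Z_0(v-(I-A)u)$.
> 3. Return $u$.

### 4.3 Theoretical Analysis of ShiftSolve

The main difficulty is to prevent the error from growing by a constant factor at every level. We use the norms
$$\|v\|_{(j)}=\sup_{i\ge j}\,2^{-i/2}d_{B_i}(v).$$
They are nonincreasing in $j$, and $\|v\|_{(j)}\le2^{-j/2}\|v\|$. A norm that combines all levels is also used in [2], for Gaussian elimination.

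**Lemma 4.4.** For $1\le j\le L$, let $E_j=A_j-A_{j-1}^2$. Then
$$\|(I-A_j)^{-1}E_jv\|_{(j)}\le12\delta\|v\|_{(j)}.$$

*Proof.* We first prove a general fact. Suppose $B$ is a contraction, $u=Bu+e$, and $|\langle w,e\rangle|\le b\,d_{B^*}(w)$ for all $w$. Then
$$d_{B^k}(u)\le3\sqrt k\,b.\tag{9}$$
For $k=1$, note that $\|e\|\le b$. By (6),
$$d_B(u)^2=\|Bu+e\|^2-\|Bu\|^2\le2b\,d_B(u)+b^2,$$
so $d_B(u)\le3b$. For general $k$, write $u=B^ku+e'$ with $e'=\sum_{i<k}B^ie$. Cauchy–Schwarz and (6) give $|\langle w,e'\rangle|\le\sqrt k\,b\,d_{B^{*k}}(w)$. Now apply the case $k=1$ to $B^k$.

Let $u=(I-A_j)^{-1}E_jv$. Then $u=B_ju+e$ with $e=(A_j-B_j)u+E_jv$. We have $A_j\approx_\delta B_j$, and $A_{j-1}^2\approx_{2\delta}B_j$ by Lemma 4.2. We may therefore take
$$b=\delta d_{B_j}(u)+3\delta d_{B_j}(v).$$
By (9), $b\le3\delta b+3\delta d_{B_j}(v)$, so $b\le4\delta d_{B_j}(v)$. Finally, apply (9) with $k=2^{i-j}$ for every $i\ge j$. $\square$

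**Lemma 4.5.** For $0\le l\le j\le L$, let $Y_{l,j}=\frac{I+A_l}2\cdots\frac{I+A_{j-1}}2$, with $Y_{l,l}=I$. Then
$$\|Y_{l,j}v\|_{(l)}\le2\|v\|_{(j)}.$$

*Proof.* Define $\bar Y_{l,j}$ in the same way from the exact powers $B_h$. It is the average of $A^p$ over the multiples $p$ of $2^l$ in $[0,2^j)$. For $i\ge l$, convexity and (6) give
$$d_{B_i}(\bar Y_{l,j}v)^2\le2^{l-j}\sum_p\sum_{q=p}^{p+2^i-1}d_A(A^qv)^2.$$
Put $s=\max(i,j)$. Each $q$ is below $2^{s+1}$ and occurs at most $2^{\min(i,j)-l}$ times. Thus $2^{-i}d_{B_i}(\bar Y_{l,j}v)^2\le2^{-s}d_{B_{s+1}}(v)^2$, which gives
$$\|\bar Y_{l,j}v\|_{(l)}\le\sqrt2\,\|v\|_{(j)}.$$

Next, replace the factors one at a time:
$$Y_{l,j}=\bar Y_{l,j}+\sum_{h=l}^{j-1}\bar Y_{l,h}\,\frac{A_h-B_h}2\,Y_{h+1,j}.$$
For every $w$,
$$\|(A_h-B_h)w\|_{(h)}\le2^{-h/2}\delta\,d_{B_h}(w)\le\sqrt2\,\delta\|w\|_{(h+1)}.$$
By induction on $j-l$, each summand contributes at most $2\delta\|v\|_{(j)}$. The lemma follows because $\sqrt2+2L\delta\le2$. $\square$

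**Theorem 4.6.** After $\tilde O(m)$ preprocessing, the following holds simultaneously for all $|z|\le1$, all $v$ and all $\beta\in(0,1/2)$. ShiftSolve returns $u$ with $\|u-(I-zQ)^{-1}v\|\le\beta\|v\|$, in $\tilde O(m\log(1/\beta))$ time.

*Proof.* Let $X_j=Z_j(I-A_j)-I$. Then $X_L=-A_L$. Using $I-A_j^2=I-A_{j+1}+E_{j+1}$ gives
$$X_j=\frac{I+A_j}2\,(X_{j+1}+Z_{j+1}E_{j+1}).$$
Since $Z_j=(I+X_j)(I-A_j)^{-1}$, this unrolls to
$$X_l=-Y_{l,L}A_L+\sum_{j=l+1}^LY_{l,j}(I+X_j)(I-A_j)^{-1}E_j.$$

The bounds $\|B_L\|\le\delta$ and $\|A_L\|\le2\delta$ imply $\|A_Lw\|_{(L)}\le3\delta\|w\|_{(L)}$. Downward induction on $l$, with Lemmas 4.4 and 4.5, now gives
$$\|X_lw\|_{(l)}\le\big(6\delta+L\cdot2\cdot\tfrac32\cdot12\delta\big)\|w\|_{(l)}\le\tfrac12\|w\|_{(l)}.$$
Each iteration multiplies the error by $-X_0$. By (2) and (7), the error after $i$ iterations has norm at most $2N^{3/2}2^{-i}\|v\|$. $\square$

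## 5 Optimality of the Hankel Rank

### 5.1 Computing Traces by Propagation

A *core* of depth $\ell$ is a graph with layers $0,\dots,\ell$ in which every edge goes to the next layer. Weights are nonnegative, and each node has total outgoing weight at most one. The core has $r$ marked entry nodes in layer $0$ and $r$ marked exit nodes in layer $\ell$. Let $M(j,i)$ be the sum, over paths from entry $i$ to exit $j$, of the product of the edge weights.

**Lemma 5.1.** Let $1\le r\le r_f(\tau)-\ell-2$. Any such core extends to four Markov chains, with distinguished nodes $s_0$ and $o_0$, whose values $y=f(P)(o_0,s_0)$ satisfy
$$y^{++}-y^{+-}-y^{-+}+y^{--}=\frac{\tau}{N^2r}\operatorname{tr}M.$$
Apart from edges into a sink, each extension adds $O(Nr)$ edges. Their weights do not depend on the weights of the core.

*Proof.* The matrix $H'=(\zeta_{p+q+\ell+2})_{p,q<N}$ comes from $H_f$ by deleting $\ell+2$ rows and appending zero rows. By interlacing, it has at least $r$ singular values above $\tau$. Take the top $r$ left and right singular vectors, and scale the right ones by $\tau/\sigma_i(H')$. This gives $U,V\in[-1,1]^{N\times r}$ with
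$$U^TH'V=\tau I.\tag{10}$$
Write $U=U^+-U^-$ and $V=V^+-V^-$ using positive and negative parts.

For each of the four choices of signs, add nodes $s_0,\dots,s_{N-1}$ and $o_0,\dots,o_{N-1}$, with these transitions.

- From $s_p$, go to $s_{p+1}$ with probability $1-1/(N-p)$, and to entry $i$ with probability $U^\pm(p,i)/(r(N-p))$.
- From exit $j$, go to $o_q$ with probability $V^\pm(q,j)/N$.
- From $o_q$ with $q\ge1$, go to $o_{q-1}$.

All unused probability goes to an absorbing sink.

The walk from $s_0$ reaches $s_p$ with probability $(N-p)/N$. A path that enters the core from $s_p$ and leaves it for $o_q$ reaches $o_0$ after $p+q+\ell+2$ steps. Hence
$$y^{\pm\pm}=\frac1{N^2r}\sum_{p,q,i,j}U^\pm(p,i)\,\zeta_{p+q+\ell+2}\,V^\pm(q,j)\,M(j,i).$$
Take the signed sum and use (10). $\square$

For a single power of $P$, this use of two delay paths is essentially the reduction of Potechin and Shallit [10] from triangle detection to unary automata. Equation (10) extends it to every $f$.

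### 5.2 An Unconditional Lower Bound

A *query* chooses $v\in\mathbb C^n$ and $z\in\mathbb C$. It asks for one of $Pv$, $P^Tv$, $(I-zP)^{-1}v$ and $(I-zP^T)^{-1}v$, provided that the inverse exists. Queries may be adaptive and randomized, and all other computation is free. This model contains all polynomial and rational Krylov methods.

**Theorem 5.2.** Let $f$ be any GP function. Let $T$ be the least number of queries that suffices to compute $f(P)e_s$ within $\ell_1$-error $\epsilon$, with probability $9/10$, for every graph and source. Then
$$\frac{r_f(160N^5\epsilon)-4}{8}\ \le\ T\ \le\ O\!\Big(r_f\big(\tfrac{\epsilon}{60N}\big)\log N\log\tfrac N\epsilon\Big).$$

*Proof.* For the upper bound, run (5) with exact solves and use Lemma 3.4.

For the lower bound, put $\tau=160N^5\epsilon$ and $r=r_f(\tau)-3$. We may assume $r\ge1$. Take a core of depth one with
$$M=\frac1{2r}\Big(\mathbf 1\mathbf 1^T+\frac G{10r}\Big),$$
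where $G$ has independent standard Gaussian entries. By Chebyshev's inequality, all entries of $G$ lie in $[-10r,10r]$ with probability at least $0.99$. In that case the core is valid.

Run the algorithm on the four chains of Lemma 5.1, allowing $T$ queries each. With probability at least $0.59$, this estimates $\operatorname{tr}G$ within
$$20r^2\cdot\frac{N^2r}\tau\cdot4\epsilon\le\frac12.$$

One product $M^T\mathbf 1$ determines all transitions into the sink. The chains are acyclic except at the sink. Substitution in topological or reverse topological order therefore answers each query with one complex product by $M$ or $M^T$. The whole experiment uses at most $8T+1$ real products by $G$ or $G^T$.

Fix the algorithm's random choices and condition on the answers. Each product is a linear measurement determined by earlier answers. Thus $G$ is standard Gaussian on the affine space of consistent matrices. The direction space is $\{\Pi_1Y\Pi_2:Y\in\mathbb R^{r\times r}\}$, for orthogonal projections $\Pi_1,\Pi_2$ whose codimensions sum to at most $8T+1$. The conditional variance of the trace is
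$$\|\Pi_1\Pi_2\|_F^2\ge\dim(\operatorname{im}\Pi_1\cap\operatorname{im}\Pi_2)\ge r-8T-1.$$
A Gaussian of variance at least one lies in a given interval of length one with probability less than $0.4$. Hence $r\le8T+1$. $\square$

### 5.3 A Lower Bound for Unrestricted Algorithms

The *$k$-Cycle Hypothesis* [11] states that for every $\theta>0$ there is a constant $\ell$ such that no randomized word-RAM algorithm detects directed cycles of length $\ell$ in $O(m^{2-\theta})$ time. The related 3-uniform hyperclique hypothesis was recently refuted [12]. We know of no refutation of this one, and the reduction below is valid in either case.

**Theorem 5.3.** Fix $c,\theta\in(0,1)$. For each large $m$, let $f$ be a GP function with $N\le\sqrt m$, whose coefficients can be computed to $O(\log m)$ bits in $\tilde O(m)$ time. Suppose $r=r_f(\tau)\ge m^c$ for a given $\tau\ge m^{-1/c}$.

Under the $k$-Cycle Hypothesis, there is a constant $C$ such that no randomized algorithm computes a given entry of $f(P)$ within $m^{-C}$, on all graphs with at most $10m$ edges, in $O(mr^{1-\theta})$ time.

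*Proof.* Consider an $\ell$-cycle instance with at most $m$ nodes and $m$ edges. Following [13], color its nodes randomly with $\mathbb Z/\ell\mathbb Z$, and keep the edges that increase the color by one. A fixed $\ell$-cycle survives with probability at least $\ell^{-\ell}$. Use the color classes as layers, with a copy of class $0$ as layer $\ell$. Give each edge weight $1/m$.

Split class $0$ into $O(m/r)$ groups of size at most $r-\ell-2$. For each group, mark its nodes as entries and their copies as exits. Then $\operatorname{tr}M$ is $m^{-\ell}$ times the number of surviving $\ell$-cycles through the group.

By Lemma 5.1, four GP entries with error $\tau m^{-\ell-3}$ decide whether this number is zero. Each graph has at most $10m$ edges. Equation (10) is needed only to inverse-polynomial accuracy, so $U$ and $V$ can be computed once, with $O(\log m)$-bit entries, in $\tilde O(N^3)$ time.

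After repetition to reduce the failure probability, the assumed algorithm detects $\ell$-cycles in time
$$\tilde O\big(m^{3/2}+(m/r)\,mr^{1-\theta}\big)=\tilde O\big(m^{3/2}+m^{2-c\theta}\big).$$
The exponent does not depend on $\ell$. Choose $\ell$ for which the hypothesis forbids it, and take $C=\ell+3+1/c$. $\square$

**The $t$-step walk.** For $f=z^{N-1}$, the matrix $H_f$ is a permutation matrix. We can take $U$ and $V$ with one nonzero entry per column, so no matrix decomposition is needed and $N=\Theta(m)$ is allowed. A single group then suffices.

A nearly linear algorithm for one high-precision entry of $P^t$ would therefore detect triangles, and cycles of every fixed length, in $\tilde O(m)$ time. The same holds for the strongly connected graphs considered in [3]: replace the sink by a path of length $N$ back to $s_0$, and delete unreachable nodes.

## 6 Consequences and Generalizations

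### 6.1 Lazy Walks and the Heat Kernel

The square-root acceleration of [1] extends to all directed graphs once the walk has a constant probability of staying in place.

**Lemma 6.1.** Let $g$ be a GP function, let $0<\gamma,\tau\le1/2$, and put $f(z)=g(\gamma+(1-\gamma)z)$. Then
$$r_f(\tau)=O\big(\sqrt{N/\gamma}\,\log(N/\tau)\big).$$

*Proof.* Assume $\gamma N>1$, since otherwise $r_f(\tau)\le N$ suffices. On the disc with diameter $[-1-\gamma,1+1/N]$ we have $|\gamma+(1-\gamma)z|\le1+1/N$, and hence $|f|\le e$. Put
$$h=\frac1{\sqrt{\gamma N}},\qquad\nu=\frac13\sqrt{\frac\gamma N},\qquad a=\frac{1-h}{1+h},\qquad w=b_a(z).$$
Then $\frac{1-z}{1+z}=h\,\frac{1-w}{1+w}$. Since $\nu<h$, the disc $|w|\le\frac{1+\nu}{1-\nu}$ corresponds to the disc with diameter
$$\Big[-\frac{1+\nu/h}{1-\nu/h},\ \frac{1+\nu h}{1-\nu h}\Big]\subseteq\Big[-1-\gamma,\ 1+\frac1N\Big].$$
Cauchy's estimate gives
$$f=\sum_{k\ge0}\alpha_kb_a^k,\qquad|\alpha_k|\le e^{1-2\nu k}.\tag{11}$$

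The first $K$ terms form a rational function whose numerator and denominator have degree less than $K$. In its Hankel matrix, every column of index at least $K$ is a combination of earlier ones. That matrix therefore has rank at most $K$.

The remaining sum is at most $3e^{-2\nu K}/\nu$ in modulus on the unit disc, and so is each of its Taylor coefficients. Its Hankel matrix has spectral norm at most $3Ne^{-2\nu K}/\nu$. This is at most $\tau$ for some $K=O(\nu^{-1}\log(N/\tau))$. $\square$

**Theorem 6.2.** On every weighted directed graph, the following vectors can be computed within $\ell_1$-error $\epsilon$.

1. The vector $g(P)x$, for any GP function $g$, in $\tilde O((m+N)\sqrt{N/\gamma})$ time, provided that all diagonal entries of $P$ are at least $\gamma\in(0,1/2]$.
2. The vector $e^{-t(I-P)}x$, for any $t\ge1$, in $\tilde O(m\sqrt t)$ time.

*Proof.* For part 1, write $P=\gamma I+(1-\gamma)P'$. Then $g(P)=f(P')$ for the GP function $f$ of Lemma 6.1. A fast Taylor shift gives its coefficients in $\tilde O(N)$ operations. Apply Theorem 3.5.

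For part 2, choose $N=\Theta(t)$ with $N\ge2t+1$. The required matrix is $g_0(Q)$, where $g_0(z)=e^{-t(1-z/\rho)}$. We have $|g_0(z)|\le e$ whenever $\operatorname{Re}z\le1+1/N$. Thus (11) holds for $g_0$, with $\gamma=1/2$.

Its first $K=O(\sqrt t\log(t/\epsilon))$ coefficients take $\tilde O(K)$ operations by power series exponentiation. The vectors $b_a(Q)^kx$ are the $v_{k+1}$ of (5) with every $a_i=a$. The error estimates in the proof of Theorem 3.5 apply, and no greedy search is needed. $\square$

**Tightness.** Suppose the $\zeta_k$ are nonnegative, and some $s$ indices, all at least $k_0$, carry total mass at least $1/2$. Then $\sigma_1(H_f)\le1$ and
$$\|H_f\|_F^2=\sum_k(k+1)\zeta_k^2\ge\frac{k_0}{4s}.$$
Hence $r_f(N^{-1/2})\ge k_0/(4s)-1$.

By Chebyshev's inequality, this is $\Omega(\sqrt t)$ for the Poisson weights of the heat kernel. It is $\Omega(\sqrt{N/\gamma})$ for $(\gamma+(1-\gamma)z)^{N-1}$ when $\gamma N\ge1$. Both square roots in Theorem 6.2 are therefore necessary in the senses of Theorems 5.2 and 5.3.

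### 6.2 General Filters on Undirected Graphs

On undirected graphs, ChebyPower [1] applies any filter $f=\sum_{k<N}c_kT_k$ in $O(mN)$ time, where $T_k$ is the Chebyshev polynomial. Our lower bound extends to this setting, with Chebyshev coefficients in place of Taylor coefficients.

**Theorem 6.3.** Let $f=\sum_{k<N}c_kT_k$ be real with $\sum_k|c_k|\le1$, and put $\tilde f(w)=\sum_kc_kw^k$. If $\tilde f$ satisfies the assumptions of Theorem 5.3, then its conclusion holds for $f(P)$ on weighted undirected graphs, with $r=r_{\tilde f}(\tau)$.

*Proof.* Use the cores from Theorem 5.3. Take $U,V$ satisfying (10) for $\tilde f$, and read their columns as polynomials $U_i(w)$ and $V_j(w)$. Put
$$\hat U_i(w)=(1-w^2)(1-w)^{2\ell+2}U_i(w).$$
Its degree is less than $2N$ for large $m$.

*Construction.* Let $P_0$ be the adjacency matrix of two cycles $(s_p)$ and $(o_q)$, each of length $4N$ with edge weights $1/2$, together with a unit self-loop at every core node. Let $F$ be the adjacency matrix of the following undirected edges:

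- the core edges, with their weights;
- an edge from $s_p$ to entry $i$, of weight $\hat U^\pm(p,i)$;
- an edge from exit $j$ to $o_q$, of weight $V^\pm(q,j)$.

The graph $P_0+\eta F$ has walk matrix $P_\eta=(P_0+\eta F)(I+\eta\operatorname{diag}(F\mathbf 1))^{-1}$. Put $y(\eta)=f(P_\eta)(o_0,s_0)$.

*Leading term.* Every walk from $s_0$ to $o_0$ uses at least $\ell+2$ edges of $F$. Hence $y(\eta)=y_*\eta^{\ell+2}+O(\eta^{\ell+3})$. The degree normalization does not affect $y_*$, and only walks that cross each layer once contribute to it.

We use the generating function
$$1+2\sum_{k\ge1}T_k(\lambda)w^k=\frac{1-w^2}{1+w^2-2w\lambda}.$$
Let $R=((1+w^2)I-2wP_0)^{-1}$. At a core node, $R$ equals $(1-w)^{-2}$. Between positions $0$ and $p<2N$ of a cycle, it equals $w^p/(1-w^2)$ modulo $w^N$.

The coefficient of $\eta^{\ell+2}$ in the generating function of $P_0+\eta F$ is $(1-w^2)(2w)^{\ell+2}R(FR)^{\ell+2}$. Its entry $(o_0,s_0)$, in the signed sum over the four graphs, is
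$$(2w)^{\ell+2}\sum_{i,j}U_i(w)M(j,i)V_j(w)\pmod{w^N}.$$
By (10), the signed sum of the four values $y_*$ is $2^{\ell+1}\tau\operatorname{tr}M$.

*Remainder.* For complex $|\eta|\le\eta_0=m^{-3}$ and large $m$, the matrix $E=P_\eta-P_0$ has spectral norm at most $1/(4N^2)$. The Chebyshev recurrence gives
$$T_k(P_\eta)=T_k(P_0)+\mathcal U_{k-1}(P_0)E+2\sum_{j=1}^{k-1}\mathcal U_{k-1-j}(P_0)\,E\,T_j(P_\eta),$$
where $\mathcal U_i$ is the polynomial of the second kind and $\|\mathcal U_i(P_0)\|_2\le i+1$. By induction, $\|T_k(P_\eta)\|_2\le2$ for $k<N$. Thus $|y(\eta)|\le2$, and Cauchy's estimate gives
$$|y(\eta)-y_*\eta^{\ell+2}|\le4(\eta/\eta_0)^{\ell+3}\qquad(0<\eta\le\eta_0/2).$$

Take $\eta=\tau m^{-\ell}\eta_0^{\ell+3}/100$, and compute each $y(\eta)$ within $\eta^{\ell+2}\tau m^{-\ell}/25$. This accuracy is inverse-polynomial in $m$. It determines each $y_*$ within $2\tau m^{-\ell}/25$, which distinguishes $\operatorname{tr}M=0$ from $\operatorname{tr}M\ge m^{-\ell}$. The rest of the proof of Theorem 5.3 is unchanged. $\square$

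For $f=T_{N-1}$, the rank is $N$. Under the hypothesis, the $O(mN)$ bound of ChebyPower therefore admits no polynomial improvement in general.

## 7 Further Related Work

**Rational approximation.** The link between Hankel singular values and best rational approximation is the theorem of Adamjan, Arov and Krein [14]. It suggests the invariant used here, although our proofs do not rely on it. The greedy rule and its energy identity come from [5]. Our contribution to that method is the convergence rate in terms of Hankel rank. Expansions with one repeated pole, as in (11), go back to Laguerre methods [15] and are related to shift-and-invert Krylov methods [16].

**Local PageRank computation.** Recent work gives accelerated [17] and nearly optimal [18] local algorithms for personalized PageRank on undirected graphs. Those algorithms explore only part of the graph, at a cost polynomial in $1/\epsilon$. Our results concern arbitrary GP functions and directed graphs, with polylogarithmic dependence on $1/\epsilon$.

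## 8 Conclusion

The Hankel rank of a GP function measures how far its high-precision computation can be accelerated on general graphs. RatPower attains this bound for every function, and gives a quadratic saving for the heat kernel of every Markov chain. The bound is unconditionally tight for algorithms based on products and shifted solves, up to logarithms and the difference between the two rank thresholds in Theorem 5.2.

For unrestricted algorithms, tightness rests on the $k$-Cycle Hypothesis. Our upper bounds count exact arithmetic operations, and we have not evaluated the algorithms experimentally.
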